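# Leakage-Free Decision Trees over Vertically Partitioned Data: Matching Communication Bounds for Large Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $k$ sites hold different attributes of $n$ transactions, and the ID3 tree of their data has $L$ leaves. Assuming rate-1 fully homomorphic encryption and oblivious transfer, we build this tree exactly, revealing nothing beyond the outputs to any semi-honest coalition. With $c$ classes and at most $p$ values per attribute, the protocol sends $(1+o(1))kn\log_2(2cL)+L\cdot\mathrm{poly}(\lambda,k,p,c)$ bits, where $\lambda$ is the security parameter. The leading term depends on neither the number of attributes nor the depth. We also prove unconditional lower bounds. For fixed $k,p,c$, growing $L$, $(\log L)^{\omega(1)}$ attributes and sufficiently many transactions per leaf, the optimal cost is asymptotic to $kn\log_2L$ with privacy and to $(k-1)n\log_2L$ without it.

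**Additional Key Words and Phrases:** Decision tree classification, privacy, communication complexity

## 1. INTRODUCTION

Building an ID3 decision tree [Quinlan 1986] was one of the first problems studied in privacy-preserving data mining [Lindell and Pinkas 2002]. We consider *vertically partitioned* data: each site holds some attributes of every transaction, and one site holds the class. For example, a lender may know which customers defaulted, while a retailer and a telephone company hold the attributes that predict default.

Vaidya et al. [2008] gave a protocol for any number of sites. Their Theorem 1 limits its disclosure, beyond the tree, to the distribution subcounts at every node and each site's best information gain at every interior node. They also outline how to remove these leaks when a majority is honest. With $n$ transactions, $r$ attributes, $L$ leaves and the other parameters fixed, their protocol sends $O(nrL)$ ciphertexts.

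Later protocols remove the leaks at lower cost. Pivot [Wu et al. 2020] sends on the order of $n$ ciphertexts per node. The protocol of Bhardwaj et al. [2024] has communication $O(rn\log n+hrn+hn\log n)$ for depth $h$.

This article determines how much communication is needed when the dataset is large compared with the tree. Logarithms are to base 2.

—Assuming rate-1 fully homomorphic encryption and oblivious transfer, $k$ sites can build the exact ID3 tree with neither leak, even if $k-1$ semi-honest sites collude (Theorem 1).

—For fixed numbers of classes and attribute values, this takes $(1+o(1))kn(\log L+O(1))$ bits, plus a cryptographic overhead per leaf (Theorem 2). The sites need no bound on $L$ in advance.

—For fixed $k$, growing $L$, $r=(\log L)^{\omega(1)}$ and $n$ sufficiently larger than $L$, this is optimal, including the leading constant. Without privacy the optimal constant is $k-1$ (Theorem 3 and Corollary 4).

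The improvement is in communication. Local computation is polynomial but heavy, and we report no implementation.

Section 2 gives the protocol and Section 3 explains how its output is used. Section 4 proves security, Section 5 bounds the cost, and Section 6 proves the lower bounds. Section 7 discusses earlier work, and Section 8 concludes.

## 2. LEAKAGE-FREE ID3: CREATING THE TREE

Sites $P_1,\dots,P_k$, with $k\ge2$, hold columns of a table with $n$ aligned rows. There are at most $r$ attributes in all, each with between 2 and $p$ numbered values. Site $P_k$ holds the class, which has $c$ values. The numbers $k,n,r,p,c$ are public. In cryptographic statements they are polynomially bounded in the security parameter $\lambda$.

ID3 makes a node a leaf if it is empty, if its transactions all have one class, or if every attribute has been used on the path to it. Otherwise it splits on an unused attribute of maximum information gain, with one child per value. Ties go to the lowest site, and then to the lowest attribute index. A tree with $L$ leaves has at most $L-1$ interior nodes, so its depth satisfies $h+1\le L$.

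We distribute the output as Vaidya et al. [2008] do. Every site learns the *skeleton*: the ordered tree, with the owner of each interior node. Each owner learns the attributes used at its own nodes, and $P_k$ learns the class counts at the leaves.

We build the protocol in three stages. The first has a short transcript, the second has a traffic pattern that does not depend on the data, and the third is encrypted.

### 2.1 A Short Transcript

An *announcement* is a string that one site makes known to all. A site's *bid* at a node consists of the number of values of its best unused attribute, together with the counts $N_{ay}$ of transactions at the node having value $a$ and class $y$. A site with no unused attribute bids all zeros. Each bid is padded to $\eta=(pc+1)\lceil\log(n+p+1)\rceil$ bits.

Put $N_a=\sum_yN_{ay}$. Maximizing the gain is the same as minimizing
$$\prod_aN_a^{N_a}\Big/\prod_{a,y}N_{ay}^{N_{ay}},\qquad 0^0=1.$$
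Bids can therefore be compared exactly, using integers of $O(n\log n)$ bits.

**Algorithm 1.** ShortID3(): Build the tree from announcements

```
1: P_k announces the class column in ⌈n log c⌉ bits
2: for each level of the tree do
3:    P_1, ..., P_k in turn announce their bids for all nodes
      of the level that contain more than one class
4:    all sites determine the leaves, and the winner of each other node
5:    P_1, ..., P_k in turn announce, for all nodes they have won,
      the winning column restricted to the node, written as its
      rank among the strings with value counts (N_a)
6: end for
```

By induction, all sites know which transactions reach each node, and the tree is that of ID3. The speaker and length of each announcement are determined by the earlier announcements. Ranks can be encoded and decoded in polynomial time [Cover 1973].

**LEMMA 2.1.** *Algorithm 1 makes at most $3k(h+1)$ announcements, of total length at most*
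$$B(L)=n\log(cL)+3k\eta L.$$

PROOF. There are at most $1+2k(h+1)$ announcements. Let $n_v$ transactions reach node $v$. The rank at an interior node $v$ takes $\lceil\log(n_v!/\prod_un_u!)\rceil$ bits, where $u$ ranges over the children of $v$. These multinomial coefficients telescope:
$$\prod_{v\text{ interior}}\frac{n_v!}{\prod_{u\text{ child of }v}n_u!}=\frac{n!}{\prod_{u\text{ leaf}}n_u!}\le L^n.$$
So the ranks take at most $n\log L+L-1$ bits. The class column takes at most $n\log c+1$ bits, and the bids at most $2k\eta L$. □

### 2.2 Hiding the Traffic

Encryption alone would not make Algorithm 1 private, because the length of a rank depends on the counts at its node. Padding each rank to its largest possible length would lose the bound of Lemma 2.1. We pad only the total.

Arrange the sites in a ring. At successive *hops*, the sites $P_1,\dots,P_k,P_1,\dots$ take turns sending a packet of exactly $W$ bits to their successors. To make an announcement, a site waits for its turn and cuts the announcement into packets, padding the last one. Each packet travels once round the ring before the next is sent. Idle hops carry zeros, as do all hops after Algorithm 1 has ended.

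Each announcement reaches everyone before the next begins. Hence every site knows at every hop whether to speak, forward or idle.

**LEMMA 2.2.** *The ring completes Algorithm 1 in fewer than $kB(L)/W+6k^2(h+1)$ hops. In particular, if $L\le\ell$, it does so in fewer than*
$$t(\ell)=\lceil kB(\ell)/W\rceil+6k^2\ell$$
*hops.*

PROOF. An announcement of length $b$ takes at most $k-1+k\lceil b/W\rceil<kb/W+2k$ hops. Sum this using Lemma 2.1. □

The *state* of a site is its input, padded to a public length, together with all packets it has received. Its *$\ell$-report* is its output if Algorithm 1 has ended with at most $\ell$ leaves, and is $\bot$ otherwise. Reports are padded to a fixed length $\ell\cdot\mathrm{poly}(k,p,c,\log n,\log r)$.

A site's next packet and its reports are functions of its state, computed by public circuits of polynomial size. After $t(\ell)-1$ hops, a site's $\ell$-report is $\bot$ exactly when $L>\ell$.

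### 2.3 Encrypting the Ring

We use two published tools.

—*Rate-1 fully homomorphic encryption.* This is a semantically secure public-key scheme $(\mathrm{Gen},\mathrm{Enc},\mathrm{Eval},\mathrm{Dec})$ with keys of $\mathrm{poly}(\lambda)$ bits. For every polynomial-size circuit $f$, the ciphertext $\mathrm{Eval}(pk,f,\mathrm{Enc}(pk,z))$ decrypts to $f(z)$, except with negligible probability. For some polynomial $W_0(\lambda)$, an output block of $W_0$ bits has a ciphertext of fixed length $(1+o(1))W_0$. Longer outputs are handled block by block. Brakerski et al. [2019] construct such a scheme from learning with errors; see also Gentry and Halevi [2019]. Keys whose size is independent of circuit depth require the usual circular-security assumption.

—*General secure computation (GMW).* Given oblivious transfer, $k$ sites can evaluate a randomized circuit of size $s$ with $s\cdot\mathrm{poly}(\lambda,k)$ bits, privately against any semi-honest coalition. Such evaluations may replace sequential calls to a trusted party in a private protocol [Goldreich et al. 1987; Goldreich 2004].

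Algorithm 2 uses a fresh key for each hop and moves between keys by homomorphic decryption [Gentry 2009]. At the start of step $t$, a site holds ciphertexts $\mathbf c$ under $pk_{t-1}$ that encrypt its state after $t-1$ hops. Given $E_t=\mathrm{Enc}(pk_t,sk_{t-1})$, it can encrypt any function $f$ of that state under $pk_t$:
$$\mathrm{Lift}(f)=\mathrm{Eval}\big(pk_t,\ sk\mapsto f(\mathrm{Dec}(sk,\mathbf c)),\ E_t\big).$$

**Algorithm 2.** PrivateID3(): Run the ring under encryption

```
 1: by GMW, generate (pk_0, sk_0), publish pk_0, and deal XOR shares of sk_0
 2: each site encrypts its padded input under pk_0 and keeps the result
 3: for t = 1, 2, ... do
 4:    by GMW, generate (pk_t, sk_t), publish pk_t and E_t,
       and deal fresh XOR shares of sk_t
 5:    the sender of hop t sends Lift(next packet) to its successor
 6:    if t = t(ℓ) for some ℓ in {1, 2, 4, ...} then
 7:       each site computes Lift(ℓ-report)
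 8:       by GMW, decrypt each report for its own site only
 9:       each site tells the others whether its report is ⊥;
          if none is, the sites output their reports and stop
10:    end if
11:    each site replaces its ciphertexts by Lift(identity),
       together with any ciphertext it received in line 5
12: end for
```

The encrypted inputs of line 2 are never transmitted. Line 4 costs $F=\mathrm{poly}(\lambda,k)$ bits. We take $W$ to be the least multiple of $W_0$ that is at least $\lambda F$.

## 3. USING THE TREE

The output is the distributed tree of Vaidya et al. [2008], so their classification procedure applies unchanged. The owner of the current node looks up the instance's value and hands control to the owner of the corresponding child. Their Theorem 2 shows that this reveals only the leaf reached.

## 4. SECURITY DISCUSSION

A protocol is *private* against a semi-honest coalition if the coalition's view can be simulated in polynomial time, up to computational indistinguishability, from the public parameters and its own inputs and outputs. By composition, we may treat the GMW calls as calls to a trusted party.

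Every interior node contains a transaction and the depth is at most $r$, so $L\le npr$. Let $\ell^*$ be the least power of two that is at least $L$, and let $T=t(\ell^*)$. Then $T$ is polynomial in $\lambda$.

**LEMMA 4.1.** *Except with negligible probability, all reports decrypted before step $T$ are $\bot$, and Algorithm 2 stops at step $T$ with the correct outputs.*

PROOF. The circuits evaluated at step $t$ are fixed before $pk_t$ is drawn, and each is applied to the fresh ciphertext $E_t$. By a union bound, all evaluations up to step $T$ are correct, except with negligible probability. By induction, the sites then hold encryptions of their true states. Lemma 2.2 gives the claim. □

Fix a coalition $I$ of at most $k-1$ sites. Let $\mathrm{View}_T(X)$ be its view of the first $T$ steps on input $X$, with lines 8 and 9 omitted.

**LEMMA 4.2.** *If $X$ and $X'$ agree on $I$, then $\mathrm{View}_T(X)$ and $\mathrm{View}_T(X')$ are computationally indistinguishable.*

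PROOF. The coalition's key shares are uniform and independent of the keys. The rest of its view can be generated from its inputs and coins, the public keys, $E_1,\dots,E_T$, and the honest sites' ciphertexts from line 2.

Replace $E_T,E_{T-1},\dots,E_1$, in this order, by encryptions of zeros. When $E_t$ is replaced, $sk_t$ is no longer used anywhere, so semantic security under $pk_t$ applies. Afterwards $sk_0$ is unused. We may therefore replace the honest sites' encrypted inputs by encryptions of zeros. The resulting distribution is the same for $X$ and $X'$. □

**THEOREM 1.** *Assume rate-1 fully homomorphic encryption and oblivious transfer. Algorithm 2 computes the exact ID3 tree, except with negligible probability, and is private against every fixed semi-honest coalition of at most $k-1$ sites.*

PROOF. Correctness is Lemma 4.1. The simulator reads $L$ from the skeleton and computes $T$. It forms $X'$ by giving the honest sites arbitrary inputs, and generates $\mathrm{View}_T(X')$. It then fills in lines 8 and 9, using $\bot$ before step $T$ and the coalition's true outputs at step $T$.

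By Lemma 4.1, filling in $\mathrm{View}_T(X)$ in the same way gives a distribution statistically close to the real view. Lemma 4.2 completes the proof. □

## 5. COMPUTATION AND COMMUNICATION ANALYSIS

**THEOREM 2.** *Under the assumptions of Theorem 1, and except with negligible probability, Algorithm 2 runs in polynomial time and sends at most*
$$(1+o(1))\,kn\log(2cL)+L\cdot\mathrm{poly}(\lambda,k,p,c)$$
*bits, including key generation. Here $o(1)$ refers to $\lambda\to\infty$, and the polynomial does not depend on $n$ or $r$. Without privacy, $(k-1)B(L)$ bits suffice, with no assumption.*

PROOF. Lines 4 and 5 cost $F+(1+o(1))W=(1+o(1))W$ bits per step. Since $\ell^*<2L$,
$$TW\le kB(2L)+(12k^2L+1)W.$$
The checkpoint for $\ell$ costs $\ell\cdot\mathrm{poly}(\lambda,k,p,c,\log n,\log r)$ bits, and the values of $\ell$ used sum to less than $4L$. For large $\lambda$, both $\log n$ and $\log r$ are at most $\lambda$. This gives the bound. There are polynomially many steps, each evaluating circuits of polynomial size.

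Without privacy, send each announcement of Algorithm 1 directly to the other $k-1$ sites. □

Small packets mean many rounds. If public bounds on $L$ and $h$ are available, one can raise $W$ to at least $\xi B(L)/(k(h+1))$, for any $0<\xi\le1$, and use a single checkpoint. By Lemma 2.2 this takes $O(k^2(h+1)/\xi)$ steps and multiplies the leading term by $1+O(\xi)$.

The proofs use information gain only in that splits can be compared efficiently from their count tables. They apply equally to the Gini index and to trees cut off at a given depth. A numerical attribute can be treated as $n$ binary threshold attributes, which leaves the bound unchanged.

## 6. MATCHING LOWER BOUNDS

We count bits on point-to-point links. Timing carries no information: the bits that a site has exchanged so far determine whether it next sends, receives or halts, and on which link. Both protocols of Theorem 2 have this form. Computation and the number of rounds are unrestricted.

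We need only a weak consequence of privacy. Call a protocol *$\varepsilon$-private for $P_1$* if its view can be simulated from its input and prescribed output so that every event "at least $t$ bits were received" has the right probability to within $\varepsilon$.

**THEOREM 3.** *There is an absolute constant $C_0$ with the following property. Let $k,r,L\ge2$ and $n\ge C_0k^4L\log^{10}L$. Put*
$$g=\left\lceil\frac{\log L}{\log r}\right\rceil,\qquad \Lambda=\log L-C_0\,g\log(k\log L),\qquad \varepsilon=\frac1{k\log L}.$$
*Consider a protocol for $n$ transactions with a binary class and at most $r$ binary attributes. Suppose that on every input it gives all sites the correct skeleton with probability at least $1-\varepsilon$. Suppose also that it sends at most $C$ bits whenever the tree has at most $L$ leaves. Then*

(a) $C\ge(k-1)n\Lambda$;

(b) *if the protocol is $\varepsilon$-private for $P_1$, then* $C\ge kn\Lambda$.

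We construct data in which one site's attributes determine where almost all transactions go. Every other site must then receive about $\log L$ bits per transaction. Under privacy the remaining site must receive as much, because it may not learn that its own attributes were the ones that mattered.

### 6.1 A Two-Party Problem

Alice holds $x_1,\dots,x_q\in[m]$ and Bob holds $y_1,\dots,y_q\in\{0,1\}^m$. Under the distribution $\mu$, the pairs $(x_i,y_i)$ are independent, $x_i$ is uniform, and $y_i$ is uniform subject to $y_i(x_i)=0$. The distribution $\mu_i$ is obtained by changing the single bit $y_i(x_i)$ to 1.

This is lopsided set disjointness. We need a small-error form of the bound of Pătraşcu [2011], with an explicit constant. We prove it by the standard information method [Bar-Yossef et al. 2004; Braverman and Rao 2011].

**LEMMA 6.1.** *Suppose the last bit of a randomized protocol is 0 with probability at least $1-\epsilon$ under $\mu$, and is 1 with probability at least $1-\epsilon$ under each $\mu_i$. If Alice and Bob send $a$ and $b$ bits in expectation under $\mu$, then*
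$$a\ge q\big[(1-11\epsilon)\log m-2-\log(1+2b/q)\big].$$

PROOF. All information quantities are taken under $\mu$. Let $R$ be the public coins and $\Pi$ the transcript. Given $y$, $R$ and Bob's private coins, Alice's bits form a prefix-free encoding of $\Pi$. Hence $a\ge I(x;\Pi\mid y,R)$, and likewise $b\ge I(y;\Pi\mid x,R)$.

Put $U_i=(R,x_{<i},y_{>i})$, and let
$$a_i=I(x_i;\Pi\mid y_i,U_i),\qquad b_i=I(y_i;\Pi\mid x_i,U_i).$$
Since $y_{<i}$ is independent of $x_i$ given $(y_i,U_i)$, we have $a_i\le I(x_i;\Pi\mid x_{<i},y,R)$. The chain rule gives $\sum a_i\le a$. Symmetrically, $\sum b_i\le b$.

Fix $i$ and let $Q=(U_i,\Pi)$. As $U_i$ is independent of $(x_i,y_i)$, we have $a_i=I(x_i;Q\mid y_i)$ and $b_i=I(y_i;Q\mid x_i)$. Given $U_i$, the remaining inputs $x_{>i}$ and $y_{<i}$ are independent of each other and of $(x_i,y_i)$. The rectangle property of protocols therefore gives
$$\Pr[Q=\tau\mid x_i=v,\ y_i=u]=f_\tau(v)\,\psi_\tau(u),$$
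with the same functions under $\mu$ and $\mu_i$. Scale them so that $\psi_\tau$ is a probability distribution on $\{0,1\}^m$.

Let $\omega_\tau(v)$ be the $\psi_\tau$-probability that $u(v)=1$, and let $G_\tau=\{v:\omega_\tau(v)\le1/11\}$. The probabilities of $(Q,x_i)=(\tau,v)$ under $\mu$ and $\mu_i$ are in the ratio $(1-\omega_\tau(v)):\omega_\tau(v)$. This ratio is below 10 when $v\notin G_\tau$. Thus
$$\Pr_\mu[x_i\notin G_Q]\le\Pr_\mu[\text{last bit }1]+10\Pr_{\mu_i}[\text{last bit }0]\le11\epsilon.$$

Let $\Gamma=|G_Q|$ if $x_i\in G_Q$, and $\Gamma=1$ otherwise. Given $Q=\tau$ and $x_i=v\in G_\tau$, the law of $y_i$ is $\psi_\tau$ conditioned on $u(v)=0$. Every other coordinate in $G_\tau$ is then 1 with probability at most $1/10$, so it has entropy below $1/2$. Since $H(y_i\mid x_i)=m-1$, subadditivity of entropy gives $b_i\ge\mathbb E[\Gamma-1]/2$. Consequently
$$H(x_i\mid Q)\le1+11\epsilon\log m+\mathbb E\log\Gamma\le1+11\epsilon\log m+\log(1+2b_i).$$
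Also $H(x_i\mid y_i)=\log m+(m-1)-H(y_i)\ge\log m-1$. Therefore
$$a_i\ge(1-11\epsilon)\log m-2-\log(1+2b_i).$$
Sum over $i$ and use the concavity of the logarithm. □

### 6.2 The Hard Datasets

We must make the greedy rule ask the disjointness question while keeping the whole tree small. Set
$$\kappa=kg,\qquad e=\left\lfloor\log\frac{L^{1/g}}{8\kappa}\right\rfloor,\qquad m=2^e,\qquad D=ge+1.$$
Then $ge\ge\log L-g\log(16\kappa)$. If $e<1$, then $\Lambda\le0$ for large $C_0$ and there is nothing to prove. So assume $e\ge1$, which implies $L\ge16\kappa$ and $g,D\le\log L$. Define
$$\delta=\frac1{8\kappa D^2},\quad \delta_t=(D+1-t)\delta,\quad \gamma=\frac\delta{4\kappa},\quad K=\lceil48\gamma^{-2}\ln L\rceil,\quad M=2^{D+2}K.$$
The tree will have $L_0=2^{D+1}(\kappa+1)\le8\kappa m^g\le L$ leaves.

*Attributes.* Site $P_k$ holds a *selector* $S$. There are two *blocks* of further attributes, indexed by $s\in\{0,1\}$. Block $s$ contains:

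—*Path attributes* $Z^s_1,\dots,Z^s_D$, held by $P_k$ if $s=0$ and by $P_1$ if $s=1$. We read their values as $z=(x_1,\dots,x_g,w)$. Each *digit* $x_u\in[m]$ occupies $e$ bits, and the last bit $w$ is the *mask*.

—*Table attributes* $Y^s_{j,u,v}$, held by $P_j$, for $j\in[k]$, $u\in[g]$ and $v\in[m]$.

The total number is $1+2D+2\kappa m\le4\kappa m\le L^{1/g}\le\min(r,L)$. The *tests* of a path $z$ are the $\kappa$ attributes $Y^s_{j,u,x_u}$.

*Values.* The *bias* of a bit $A$ is the mean of $(-1)^A$.

In a *plain* block, $z$ is uniform and all its tests equal $w$. In a *marked* block of *type* $(j,u)$, the bits of $z$ are independent with biases $\delta_1,\dots,\delta_D$. The test $Y^s_{j,u,x_u}$ equals $1-w$, and the other tests equal $w$. In both kinds of block, the remaining table attributes are independent and uniform.

A *plain transaction* has class 0 and two independent plain blocks. A *marked transaction* with selector $s$ has class 1, a marked block $s$, and an independent plain block $1-s$.

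*Transactions.* The *scaffold* contains, for each selector value, $M$ plain transactions and $M$ groups of $\kappa$ marked transactions. A group has one member of each type, and their marked blocks share one path $z$. All other choices are independent.

The scaffold has $4KL_0$ transactions, and $K=O(k^4\log^9L)$. For large $C_0$ its size is therefore at most $n/\log L$. The other $N\ge n-n/\log L\ge n/2$ transactions are *free*. Under the distribution $\mathcal D_s$, they are independent plain transactions with selector $s$.

A *region* is specified by a selector value $s$ and a prefix, possibly empty or complete, of the path in block $s$. It contains $\kappa+1$ *populations*: its plain transactions, and its marked transactions of each type. The $\kappa$ marked populations of a region have equal size.

The *nominal bias* of an attribute in a population is its bias under the law of one member, conditioned on lying in the region. A dataset is *regular* if every population of every region has at least $K$ members, and all its empirical biases are within $\gamma/2$ of the nominal ones.

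**LEMMA 6.2.** *Under either $\mathcal D_s$, the dataset is regular with probability at least $1-L^{-2}$.*

PROOF. Since $\sum_t\delta_t\le1/2$, every prefix has probability at least $2^{-D-1}$ under either path law. The size of each population is thus binomial with mean at least $2K$. By the Chernoff bound, it is below $K$ with probability at most $\exp(-K/4)$.

Given which transactions belong to a population, they are independent and identically distributed. If there are at least $K$ of them, Hoeffding's inequality bounds the probability that a given bias deviates by more than $\gamma/2$ by $2\exp(-K\gamma^2/8)$.

There are at most $2^{D+2}(\kappa+1)L\le2L^2$ choices of region, population and attribute. Each fails with probability at most $3L^{-6}$, and $6L^{-4}\le L^{-2}$. □

### 6.3 The Tree That ID3 Builds

Consider a node at which a fraction $\theta\in(0,1)$ of the transactions have class 1. If an attribute has gain $G$, measured in nats, call $\sqrt{2G/(\theta(1-\theta))}$ its *score*. ID3 maximizes the score.

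**LEMMA 6.3.** *Let an attribute have biases $\alpha$ and $\beta$ on classes 0 and 1 at a node. Its score is at least $|\alpha-\beta|$. If $|\alpha|,|\beta|\le\rho\le1/2$, its score is at most $(1+\rho^2)|\alpha-\beta|$.*

PROOF. Let $\varphi(x)$ be minus the entropy, in nats, of a bit with bias $x$. Then $\varphi''(x)=1/(1-x^2)$. By the symmetry of mutual information,
$$G=(1-\theta)\varphi(\alpha)+\theta\varphi(\beta)-\varphi\big((1-\theta)\alpha+\theta\beta\big).$$
With $x^2/2$ in place of $\varphi$, this expression equals $\theta(1-\theta)(\alpha-\beta)^2/2$. Now use $\varphi''\ge1$ on $(-1,1)$, and $\varphi''\le1/(1-\rho^2)\le(1+\rho^2)^2$ on $[-\rho,\rho]$. □

A *flip* takes one plain transaction, with selector $s$ say, and complements one test of its path in block $s$.

**LEMMA 6.4.** *All regular datasets, from either distribution, give the same tree with the same attributes at its nodes. This tree has $L_0$ leaves. After any one flip, the tree has more than $L_0$ leaves.*

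PROOF. Flipping or removing one member of a population changes a bias by at most $2/K\le\gamma/2$. We allow an error of $\gamma$ in every bias, which covers the flipped and unflipped datasets together.

*The root.* The selector has bias 0 on class 1, and absolute bias at least $N/n\ge1/2$ on class 0. Any other attribute has absolute bias at most $\gamma$ on class 0 and at most $\delta_1+\gamma$ on class 1. Its score is at most $4\delta_1<1/2$. So the root splits on $S$.

*The path.* Consider the region $(s,z_1,\dots,z_{t-1})$, where $1\le t\le D$. The mask has not yet been fixed, so every unused attribute has nominal bias 0 on class 0. On class 1, averaging over the types, the nominal biases are as follows:

—$Z^s_{t'}$ has bias $\delta_{t'}$, for $t'\ge t$;

—$Y^s_{j,u,v}$ has bias $\delta(1-2/\kappa)$ times the conditional probability that $x_u=v$;

—every attribute of block $1-s$ has bias 0.

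Thus $Z^s_t$ has score at least $\delta_t-2\gamma$. Every competitor has nominal bias between 0 and $\delta_t-2\delta/\kappa=\delta_t-8\gamma$ on class 1. Its score is at most
$$(1+\delta_1^2)(\delta_t-6\gamma)\le\delta_t-6\gamma+\delta_1^3<\delta_t-2\gamma,$$
because $\delta_1^3=\delta/(64\kappa^2D)<4\gamma$. So ID3 splits on $Z^s_1,\dots,Z^s_D$ in order.

*The tests.* Consider a region $(s,z)$ with $z$ complete. Suppose that ID3 has so far split this region only on tests, and follow the branches with value $w$. The current node contains the plain transactions of the region, except possibly the flipped one. It also contains the marked populations whose types lie in the set $J$ of unused tests.

If $J\ne\emptyset$, each test in $J$ has score at least $2/|J|-\gamma\ge1/\kappa$. Every other unused attribute has nominal bias 0 in each population, and so has score at most $4\gamma<1/\kappa$. Hence ID3 uses all $\kappa$ tests, one after another.

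Without a flip, the tests in $J$ have identical count tables, so the tie rule fixes their order. Each cuts off one marked population as a leaf, and the plain transactions form a last leaf. Each of the $2^{D+1}$ complete regions thus has $\kappa+1$ leaves, for a total of $L_0$.

With a flip, one of the nodes cut off also contains the flipped transaction. This node contains both classes, and block $1-s$ is still unused, so it is split further. The other $L_0-1$ nodes remain leaves. □

### 6.4 Completing the Proof

PROOF OF THEOREM 3. We may assume that $C$ is an integer and $C\le kn\log L$. Let $R_j$ be the number of bits that $P_j$ receives, capped at $C$. Write $\mathbb E_s$ for expectation under $\mathcal D_s$.

Fix $s$ and a site $P_j$ that does not hold the path attributes of block $s$. We build a protocol for Lemma 6.1 with $q=Ng$ coordinates $(i,u)$, one for each free transaction $i$ and digit $u$.

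Public coins supply the scaffold, block $1-s$ of every free transaction, and the mask $w_i$ of its block $s$. Alice uses $x_{i,u}$ as digit $u$ of that block, and privately samples its table attributes at all sites other than $P_j$. Bob sets
$$Y^s_{j,u,v}(i)=y_{i,u}(v)\oplus w_i.$$
Bob now has the input of $P_j$, and Alice has the inputs of all other sites. Under $\mu$ the dataset has law $\mathcal D_s$. Under $\mu_{(i,u)}$ it is a sample of $\mathcal D_s$ with one flip.

They simulate the protocol, exchanging the bits on the links of $P_j$, and stop if more than $C$ bits would be needed. Bob then sends 0 if $P_j$ has halted with a skeleton of $L_0$ leaves, and sends 1 otherwise. By Lemmas 6.2 and 6.4, the error is at most $\epsilon=\varepsilon+L^{-2}$. Alice sends at most $R_j$ bits and Bob at most $C+1$. Lemma 6.1 gives
$$\mathbb E_sR_j\ge A:=Ng\left[(1-11\epsilon)e-2-\log\Big(1+\frac{2(C+1)}{Ng}\Big)\right].$$
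We have $\log L-g\log(16\kappa)\le ge\le\log L$ and $N\ge n-n/\log L$. Also $\epsilon\log L=O(1)$ and $C/N\le2k\log L$. Hence
$$A\ge n\big(\log L-O(g\log(k\log L))\big).$$

On regular datasets $\sum_jR_j\le C$, and this sum is always at most $kC$. Therefore
$$\sum_{j=1}^k\mathbb E_1R_j\le C+kCL^{-2}\le C+kn.\tag{1}$$
The bound $\mathbb E_1R_j\ge A$ holds for $j=2,\dots,k$. So $C\ge(k-1)A-kn\ge(k-1)(A-2n)$, which proves (a).

For (b), note that $\mathbb E_0R_1\ge A$, since $P_k$ holds the path attributes of block 0. Couple $\mathcal D_0$ and $\mathcal D_1$ so that they differ only in the selectors of the free transactions. Site $P_1$ has the same input in both datasets.

With probability at least $1-2L^{-2}$ both datasets are regular. By Lemma 6.4, $P_1$ then also has the same prescribed output, so its simulated views have the same law. It follows that, for each $t$, the probabilities of $R_1\ge t$ under the two distributions differ by at most $2\varepsilon+2L^{-2}$. Summing over $1\le t\le C$ gives
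$$\mathbb E_1R_1\ge A-C(2\varepsilon+2L^{-2})\ge A-4n.$$
Now (1) gives $C\ge kA-(k+4)n\ge k(A-3n)$, which proves (b). □

**COROLLARY 4.** *Fix $k,p,c\ge2$. Let $L\to\infty$ and $r=(\log L)^{\omega(1)}$, with all parameters polynomially bounded in $\lambda$. Suppose $n/L$ is at least a sufficiently large fixed polynomial in $\lambda$. Among ID3 protocols with negligible error, the least worst-case communication on inputs whose tree has at most $L$ leaves is*

—$(1+o(1))(k-1)\,n\log L$ *without privacy;*

—$(1+o(1))\,k\,n\log L$ *with semi-honest privacy, where the upper bound uses the assumptions of Theorem 1.*

*The second value is the same whether privacy is required against single sites or against all coalitions.*

PROOF. The upper bounds follow from Theorems 1 and 2, since their additive terms are $O(n)$. To make the private bound hold on every execution, cut off the loop of Algorithm 2 at the first checkpoint with $\ell\ge L$. At that point the reports are $\bot$ if the tree has more than $\ell$ leaves, and this is the only form of correctness on larger trees that the proof of Theorem 3 uses. If instead the loop is allowed to continue, the bound fails with negligible probability. That adds a negligible amount to $\epsilon$ and to (1), and the lower bound is unchanged.

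For the lower bounds,
$$g\log(k\log L)\le\Big(1+\frac{\log L}{\log r}\Big)\,O(\log\log L)=o(\log L),$$
so $\Lambda=(1-o(1))\log L$. Negligible error and negligible distinguishing advantage are eventually below $1/(k\log L)$, so Theorem 3 applies. □

In this range, privacy raises the optimal cost by a factor tending to $k/(k-1)$. For two sites it doubles the cost.

## 7. RELATED WORK AND MODEL

The problem and the form of the output are those of Vaidya et al. [2008]. The closest later protocol is Pivot [Wu et al. 2020], which already avoids intermediate leakage against $k-1$ semi-honest sites. Lu et al. [2023] and Dai et al. [2024] treat boosted trees for two sites.

Another line of work trains trees on secret-shared data [de Hoogh et al. 2014; Abspoel et al. 2021; Hamada et al. 2023; Lin et al. 2024; Bhardwaj et al. 2024]. These protocols accept more general inputs, use lighter cryptography, and have been implemented. Table I compares communication on vertically partitioned inputs.

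**Table I.** Communication for fixed $k$, $p$ and $c$

| Method | Communication | Intermediate leakage |
|---|---|---|
| Vaidya et al. [2008] | $O(nrL)$ ciphertexts | subcounts and gains |
| Wu et al. [2020] | $O(nL)$ ciphertexts, plus work per candidate split | none |
| Hamada et al. [2023] | $O(hrn\log n)$ secure operations | none |
| Bhardwaj et al. [2024] | $O(rn\log n+hrn+hn\log n)$ | none |
| Sending all inputs under homomorphic encryption | order $nr$ bits or more | none |
| Algorithm 2 | $(1+o(1))kn\log(2cL)+L\,\mathrm{poly}(\lambda)$ bits | none |

Without privacy, exchanging local best splits and then one bit vector per level is well established [Abuzaid et al. 2016; Guillame-Bert and Teytaud 2018; Fu et al. 2019]. For binary trees these vectors cost $O(knh)$ bits, and $h$ lies between $\log L$ and $L-1$. Algorithm 1 adds enumerative coding to this scheme. Its telescoping analysis is the one used for compressed wavelet trees [Grossi et al. 2003].

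Turning a short protocol into a short secure one goes back to Naor and Nissim [2001]. Brakerski et al. [2019] and Döttling et al. [2022] use rate-1 encryption for this purpose, and Section 2.3 follows their approach. Encrypting messages leaves their senders and lengths visible, so the traffic must first be made independent of the secrets. Section 2.2 does this for ID3, and Theorem 3 shows that the resulting loss is necessary.

The argument that a site must communicate because the traffic may not reveal its role has a precedent in Damgård et al. [2019], for statistical security. What is new in our lower bound is the embedding of disjointness into the greedy choices of ID3, and the matching constants that follow. We know of no earlier tight communication bound for this problem.

## 8. CONCLUSIONS

The article makes two contributions.

—It gives an exact ID3 protocol with no intermediate leakage against semi-honest coalitions, assuming rate-1 fully homomorphic encryption and oblivious transfer. Apart from an overhead per leaf, each site sends about $\log(2cL)$ bits per transaction.

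—It proves that this cost is optimal in the range of Corollary 4, including the constant, and that privacy there costs a factor tending to $k/(k-1)$.

The bounds need not match when there are very few attributes or few transactions per leaf. It also remains open whether the same communication can be reached with additively homomorphic encryption alone.

## REFERENCES

Abspoel, M., Escudero, D., and Volgushev, N. 2021. Secure training of decision trees with continuous attributes. *Proc. Priv. Enhanc. Technol. 2021*, 1.

Abuzaid, F., et al. 2016. Yggdrasil: An optimized system for training deep decision trees at scale. In *NIPS*.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci. 68*, 4.

Bhardwaj, D., Saravanan, S., Chandran, N., and Gupta, D. 2024. Securely training decision trees efficiently. In *ACM CCS*.

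Brakerski, Z., Döttling, N., Garg, S., and Malavolta, G. 2019. Leveraging linear decryption: Rate-1 fully-homomorphic encryption and time-lock puzzles. In *TCC*.

Braverman, M. and Rao, A. 2011. Information equals amortized communication. In *FOCS*.

Cover, T. M. 1973. Enumerative source encoding. *IEEE Trans. Inf. Theory 19*, 1.

Dai, T., Jiang, Y., Li, Y., and Mei, F. 2024. NodeGuard: A highly efficient two-party computation framework for training large-scale gradient boosting decision tree. IACR ePrint 2024/535.

Damgård, I., Larsen, K. G., and Nielsen, J. B. 2019. Communication lower bounds for statistically secure MPC, with or without preprocessing. In *CRYPTO*.

de Hoogh, S., Schoenmakers, B., Chen, P., and op den Akker, H. 2014. Practical secure decision tree learning in a teletreatment application. In *Financial Cryptography*.

Döttling, N., Goyal, V., Malavolta, G., and Raizes, J. 2022. Interaction-preserving compilers for secure computation. In *ITCS*.

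Fu, F., Jiang, J., Shao, Y., and Cui, B. 2019. An experimental evaluation of large scale GBDT systems. arXiv:1907.01882.

Gentry, C. 2009. Fully homomorphic encryption using ideal lattices. In *STOC*.

Gentry, C. and Halevi, S. 2019. Compressible FHE with applications to PIR. In *TCC*.

Goldreich, O. 2004. *Foundations of Cryptography*, Vol. 2. Cambridge University Press.

Goldreich, O., Micali, S., and Wigderson, A. 1987. How to play any mental game. In *STOC*.

Grossi, R., Gupta, A., and Vitter, J. S. 2003. High-order entropy-compressed text indexes. In *SODA*.

Guillame-Bert, M. and Teytaud, O. 2018. Exact distributed training: Random forest with billions of examples. arXiv:1804.06755.

Hamada, K., Ikarashi, D., Kikuchi, R., and Chida, K. 2023. Efficient decision tree training with new data structure for secure multi-party computation. *Proc. Priv. Enhanc. Technol. 2023*, 1, 343–364.

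Lin, G., Han, W., Ruan, W., Zhou, R., Song, L., Li, B., and Shao, Y. 2024. Ents: An efficient three-party training framework for decision trees by communication optimization. In *ACM CCS*.

Lindell, Y. and Pinkas, B. 2002. Privacy preserving data mining. *J. Cryptol. 15*, 3, 177–206.

Lu, W., Huang, Z., Zhang, Q., Wang, Y., and Hong, C. 2023. Squirrel: A scalable secure two-party computation framework for training gradient boosting decision tree. In *USENIX Security*.

Naor, M. and Nissim, K. 2001. Communication preserving protocols for secure function evaluation. In *STOC*.

Pătraşcu, M. 2011. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput. 40*, 3.

Quinlan, J. R. 1986. Induction of decision trees. *Mach. Learn. 1*, 1, 81–106.

Vaidya, J., Clifton, C., Kantarcioglu, M., and Patterson, A. S. 2008. Privacy-preserving decision trees over vertically partitioned data. *ACM Trans. Knowl. Discov. Data 2*, 3, Article 14.

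Wu, Y., Cai, S., Xiao, X., Chen, G., and Ooi, B. C. 2020. Privacy preserving vertical federated learning for tree-based models. *Proc. VLDB Endow. 13*, 11, 2090–2103.
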